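# POPOV'S ALGORITHM WITHOUT PSEUDOMONOTONICITY: IMPLICITLY MONOTONE EQUILIBRIUM PROBLEMS ON BOXES AND THEIR APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study equilibrium problems given by an operator $F$ and a separable convex cost on a box in $\mathbb R^m$. We call $F$ *implicitly monotone* if each $F_i(x)$ is the root of an equation $M_i(x,t)=0$, where $M_i$ decreases in $t$ at a rate between $1$ and $\kappa$, and $(M_i(\cdot,t_i))_i$ is monotone and $L$-Lipschitz for all levels $t_i$. The case $\kappa=1$ is ordinary monotonicity. For $\kappa>1$ the Minty inequality can fail in every inner product. Nevertheless Popov's algorithm, which never evaluates $M$, keeps its classical step range $\lambda<1/(2L)$ and, on a bounded box, its last-iterate residual rate $O(n^{-1/2})$. On a bounded box an explicit step size rule attains the same order with no knowledge of the constants. If a solution exists, a regularized version reaches residual $\varepsilon$ with $O(1/\varepsilon)$ evaluations of $F$, the optimal dimension-free order. We characterize the class and obtain a Rosen-type Jacobian test with state-dependent weights. Applications include network games with pointwise slope bounds, and Nash–Cournot models whose firm-specific $C^2$ prices satisfy $P_i'<0$ and $(SP_i)''<0$.

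**AMS Subject Classification:** 65K15, 47H05, 90C33, 91A10

**Key Words:** nonmonotone equilibrium problems; Popov's algorithm; last-iterate convergence; explicit step size; Nash–Cournot model

## 1. Introduction

The equilibrium problem [2] asks for $p^*\in\mathbb K$ with $f(p^*,y)\ge0$ for all $y\in\mathbb K$. Among its iterative methods, Popov's scheme [3] is attractive because each iteration needs only one new function $f(y_n,\cdot)$. In the form given by Lyashko and Semenov [4] it reads

$$
\begin{cases}
y_n=\arg\min_{y\in\mathbb K}\{\lambda f(y_{n-1},y)+\frac12\|x_n-y\|^2\},\\
x_{n+1}=\arg\min_{y\in\mathbb K}\{\lambda f(y_n,y)+\frac12\|x_n-y\|^2\}.
\end{cases}
$$

Liu and Kong [5] replaced one copy of $\mathbb K$ by a half-space. Wairojjana, Rehman, Pakkaranang and Khanpanuk [1] added inertia and an explicit step size.

These works assume pseudomonotonicity and use it to control the distance to a solution. Later results relax the assumption to weak Minty or comonotonicity conditions [8, 9, 10], which allow a violation of limited size. For monotone variational inequalities, the last iterate of Popov's method has residual $O(n^{-1/2})$ [6, 7].

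The Nash–Cournot model of [1] suggests a different kind of nonmonotonicity. Firm $i$ faces its own price $\phi_i-\psi_iS$, where $S$ is the total output. If the slopes $\psi_i$ differ enough, the operator of negative marginal profits need not be pseudomonotone (Example 5.2). Dividing the $i$-th component by $\psi_i$ repairs this, as in Rosen's theory [11]. With nonlinear prices, however, the slopes depend on the state, and a distance with moving weights need not decrease. Does Popov's algorithm survive when monotonicity is hidden behind such weights?

Our aim is to identify a class for which it does. For implicitly monotone operators on a box, with a separable convex cost, we prove the following.

- On a bounded box, every constant step $\lambda<1/(2L)$ gives last-iterate residual $O(n^{-1/2})$. Strong convexity of the cost, or strong monotonicity of $M$, gives a linear rate on any box for suitable constant steps (Theorem 3.1).
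- On a bounded box, an explicit rule gives the order $n^{-1/2}$ from any initial step (Theorem 3.2).
- On a box of diameter $D$, a regularized version that knows $L$ and $\kappa$ reaches residual $\varepsilon$ with $O(LD\varepsilon^{-1}\ln(5\kappa))$ evaluations. Unbounded boxes are covered when a solution exists (Theorem 3.3).
- On a bounded box, the residual still tends to zero under inertia of order $1/\kappa$, with a correspondingly smaller step (Theorem 3.4).

The proofs replace the distance by an integral over the levels of $F$. This energy is related to gap functions [12, 13] and to the Lyapunov functions of stable games [14]. For $\kappa=1$ our potential is essentially that of Cai, Oikonomou and Zheng [6]. The closest algorithmic work we know is the anisotropic proximal point method [15], an implicit method for a monotone operator under a fixed nonlinear preconditioner.

For Cournot games, earlier convergence results use decreasing best replies [16], social concavity [17], or continuous-time best responses [18, 19]. Curvature bounds that make the operator monotone are studied in [20]. Our Cournot result concerns a discrete first-order method and needs neither decreasing best replies nor a monotone operator.

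Section 2 contains the definitions and Section 3 the convergence theorems. Section 4 characterizes the class and treats games. Section 5 gives examples outside the earlier conditions.

## 2. Background

Let $\mathbb K=\mathbb K_1\times\dots\times\mathbb K_m$ be a *box*, that is, a product of nonempty closed intervals. Let $D\le\infty$ be its Euclidean diameter. Given $F:\mathbb K\to\mathbb R^m$ and $c(x)=\sum_ic_i(x_i)$ with $c_i:\mathbb R\to\mathbb R$ convex, put

$$f(x,y)=\langle F(x),y-x\rangle+c(y)-c(x).$$

We consider the problem

$$\text{find }p^*\in\mathbb K\text{ such that }f(p^*,y)\ge0\quad\forall y\in\mathbb K.\tag{EP}$$

Let $B=\partial c+N_{\mathbb K}$, where $N_{\mathbb K}$ is the normal cone. The operator $B$ acts coordinatewise and has closed graph. The solutions of (EP) are the zeros of the *residual*

$$\operatorname{res}(x)=\min\{\|F(x)+\gamma\|:\gamma\in B(x)\},$$

and $f(x,y)\ge-\operatorname{res}(x)\|x-y\|$ for $x,y\in\mathbb K$.

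An operator $A$ is *$\alpha$-monotone*, with $\alpha\ge0$, if $\langle A(x)-A(y),x-y\rangle\ge\alpha\|x-y\|^2$. The bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. For $c=0$, pseudomonotonicity gives the *Minty inequality* $\langle F(x),x-p^*\rangle\ge0$ at every solution $p^*$. The *weak Minty* condition with parameter $\rho$ implies $\langle F(x),x-p^*\rangle\ge-\rho\|F(x)\|^2$ at some solution.

**Definition 2.1.** The operator $F$ is *implicitly monotone*, with constants $L>0$, $\kappa\ge1$ and modulus $\alpha\ge0$, if there are functions $M_i:\mathbb K\times\mathbb R\to\mathbb R$ such that:

(m1) $M_i(x,F_i(x))=0$;

(m2) $t-s\le M_i(x,s)-M_i(x,t)\le\kappa(t-s)$ whenever $s\le t$;

(m3) for each $t\in\mathbb R^m$, the operator $M(\cdot,t)=(M_i(\cdot,t_i))_{i=1}^m$ is $\alpha$-monotone and $L$-Lipschitz on $\mathbb K$.

**Note:** If $\kappa=1$, then $M(x,t)=F(x)-t$, so we recover exactly the monotone Lipschitz operators. In general $M$ only has to exist. No algorithm below uses it.

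**Assumption 2.1.** Throughout Sections 2 and 3:

(a1) $\mathbb K$ is a box;

(a2) each function $t\mapsto c_i(t)-\frac\sigma2t^2$ is convex, where $\sigma\ge0$;

(a3) $F$ is implicitly monotone with constants $L,\kappa$ and modulus $\alpha$.

Either of $\sigma$ and $\alpha$ may always be replaced by zero. For $\lambda>0$ and $x,q\in\mathbb R^m$, set

$$T_\lambda(x,q)=\arg\min_{y\in\mathbb K}\{\lambda\langle q,y\rangle+\lambda c(y)+\tfrac12\|x-y\|^2\}.$$

The first lemma lists standard properties of proximal maps, applied coordinatewise.

**Lemma 2.1.** ([21]) *The point $T_\lambda(x,q)$ is a nonexpansive function of $x-\lambda q$, and $z=T_\lambda(x,q)$ if and only if $(x-z)/\lambda-q\in B(z)$. For fixed $x\in\mathbb K$ and $\lambda$, put*

$$\pi(q)=(x-T_\lambda(x,q))/\lambda.$$

*Then $\pi_i$ is a nondecreasing $1$-Lipschitz function of $q_i$ alone, and $\pi(-\gamma)=0$ for $\gamma\in B(x)$. In particular, $\pi_i(q_i)$ lies between $0$ and $q_i+\gamma_i$.*

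**Lemma 2.2.** *For $x,y\in\mathbb K$ and $t\in\mathbb R$,*

$$M_i(x,t)=k\,(F_i(x)-t)\quad\text{for some }k\in[1,\kappa],\tag{1}$$

$$\tfrac12(F_i(x)-t)^2\le\int_t^{F_i(x)}M_i(x,s)\,ds\le\min\big\{\tfrac\kappa2(F_i(x)-t)^2,\ \tfrac12M_i(x,t)^2\big\},\tag{2}$$

$$\|F(x)-F(y)\|\le\|M(x,F(y))\|\le L\|x-y\|.\tag{3}$$

*If $p^*$ solves (EP) and $\gamma\in B(x)$, there are $k_i\in[1,\kappa]$, depending on $x$ and $p^*$, with*

$$\sum_ik_i\,(F_i(x)+\gamma_i)(x_i-p_i^*)\ge(\alpha+\sigma)\|x-p^*\|^2.\tag{4}$$

*Proof.* Conditions (m1) and (m2) give (1), and hence the two bounds in (2) involving $(F_i(x)-t)^2$. For $s$ between $t$ and $F_i(x)$ we have $|M_i(x,s)|\le|M_i(x,t)|-|s-t|$. Integration gives the remaining bound. Inequality (3) follows from (1), (m3) and $M(y,F(y))=0$.

Finally, apply (m3) with $t=F(p^*)$ and use (1):

$$\sum_ik_i(F_i(x)-F_i(p^*))(x_i-p_i^*)\ge\alpha\|x-p^*\|^2.$$

Since $-F(p^*)\in B(p^*)$, we also have $(\gamma_i+F_i(p^*))(x_i-p_i^*)\ge\sigma(x_i-p_i^*)^2$. Multiply by $k_i$ and add to obtain (4). □

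Thus (EP) has at most one solution when $\alpha+\sigma>0$.

## 3. Main Results

We analyze the following form of Popov's method.

**Algorithm 1**

INITIALIZATION: Choose $x_0,y_{-1}\in\mathbb K$ and $\lambda_0>0$.

ITERATIVE STEPS: For $n\ge0$, perform the following.

STEP 1: Compute $y_n=T_{\lambda_n}(x_n,F(y_{n-1}))$.

STEP 2: Compute $x_{n+1}=T_{\lambda_n}(x_n,F(y_n))$.

STEP 3: Choose $\lambda_{n+1}>0$, for instance constant or by rule (13) below.

For $x\in\mathbb K$ and $\gamma\in B(x)$, define the energy

$$V(x,\gamma)=\sum_{i=1}^m\int_{-\gamma_i}^{F_i(x)}M_i(x,t)\,dt.$$

By (2),

$$\tfrac12\|F(x)+\gamma\|^2\le V(x,\gamma)\le\tfrac\kappa2\|F(x)+\gamma\|^2.\tag{5}$$

The next lemma is the key estimate. It holds for an arbitrary vector $q$, and $\kappa$ does not occur in it.

**Lemma 3.1.** *Let $x\in\mathbb K$, $\gamma\in B(x)$, $q\in\mathbb R^m$ and $\lambda>0$. Put $x^+=T_\lambda(x,q)$, $v=\pi(q)$, $\gamma^+=v-q\in B(x^+)$ and $r=F(x)+\gamma$. There is a number $\delta$ such that*

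$$\delta\ge\tfrac12\|v-\pi(F(x))\|^2,\qquad\delta\ge\tfrac14\|v-r\|^2,\tag{6}$$

$$(1+\lambda\sigma)\Big(V(x^+,\gamma^+)+\alpha\lambda\|v\|^2-\tfrac12\|M(x^+,q)\|^2\Big)\le V(x,\gamma)-\delta.\tag{7}$$

*Proof.* Set

$$I_i=\int_{-\gamma_i^+}^{q_i}M_i(x,t)\,dt,\qquad\delta=V(x,\gamma)-(1+\lambda\sigma)\sum_iI_i.$$

Split each integral in $V(x^+,\gamma^+)$ at $q_i$ and apply (2). Then apply (m3), using $x-x^+=\lambda v$:

$$
\begin{aligned}
V(x^+,\gamma^+)-\tfrac12\|M(x^+,q)\|^2
&\le\int_0^1\langle M(x^+,sv-\gamma^+),v\rangle\,ds\\
&\le\int_0^1\langle M(x,sv-\gamma^+),v\rangle\,ds-\alpha\lambda\|v\|^2.
\end{aligned}
$$

The last integral equals $\sum_iI_i$, which proves (7).

We prove (6) for each coordinate separately and drop the index $i$. Write $M(t)=M_i(x,t)$, $p=F_i(x)$, $a=-\gamma_i$ and $b=-\gamma_i^+$. Then $r=p-a$ and $v=q-b$, and this coordinate contributes

$$\delta'=\int_a^pM-(1+\lambda\sigma)I,\qquad I=\int_b^qM.$$

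Recall that $\pi(p)$ lies between $0$ and $r$.

If $v=0$, then $\delta'\ge r^2/2$ by (2), and both bounds hold. The case $v<0$ reduces to $v>0$ by changing all signs and replacing $M(t)$ by $-M(-t)$. So let $v>0$. Then $x_i^+=x_i-\lambda v<x_i$, and (a2) gives $b-a\ge\lambda\sigma v\ge0$.

*Case 1: $p\ge b$.* Here $M(b)\ge0$ and $I\le vM(b)$. On $[a,b]$ we have $M(t)\ge M(b)+b-t$, so

$$\int_a^bM\ge(b-a)M(b)+\tfrac12(b-a)^2\ge\lambda\sigma I+\tfrac12(b-a)^2.$$

Consequently, by (2),

$$\delta'=\int_a^bM+\int_q^pM-\lambda\sigma I\ge\tfrac12(b-a)^2+\tfrac12(q-p)^2.$$

Both bounds follow, because $|v-\pi(p)|\le|q-p|$ and $v-r=(q-p)-(b-a)$.

*Case 2: $p<b$.* Here $M(t)\le p-t$ on $[b,q]$, so $I\le-v(b-p)-v^2/2<0$. Therefore

$$\delta'\ge\tfrac12r^2+\tfrac12v^2+v(b-p).$$

Since $b-p\ge\max\{0,-r\}$, this gives $2\delta'\ge\max\{v^2,(v-r)^2\}\ge(v-\pi(p))^2$. Both bounds follow again. □

For Algorithm 1, let $\gamma_0\in B(x_0)$ attain $\operatorname{res}(x_0)$, and put

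$$v_{n+1}=\frac{x_n-x_{n+1}}{\lambda_n},\qquad\gamma_{n+1}=v_{n+1}-F(y_n),\qquad\mu_n=\|M(x_n,F(y_{n-1}))\|.$$

Let $\delta_n$ be the number given by Lemma 3.1 for $(x_n,\gamma_n,F(y_n),\lambda_n)$, and set

$$\Psi_n=V(x_n,\gamma_n)+\tfrac12\mu_n^2,\qquad Q_n=\delta_n+\tfrac12\mu_n^2.$$

By (5), $\operatorname{res}(x_n)^2\le2\Psi_n$.

**Lemma 3.2.** *For $n\ge0$,*

$$\mu_{n+1}\le L\|x_{n+1}-y_n\|\le2\lambda_nL\sqrt{Q_n},\tag{8}$$

$$(1+\lambda_n\sigma)\big(\Psi_{n+1}+\alpha\lambda_n\|v_{n+1}\|^2\big)\le\Psi_n-\big(1-4(1+\lambda_n\sigma)\lambda_n^2L^2\big)Q_n.\tag{9}$$

*For $n\ge1$,*

$$\operatorname{res}(x_n)\le\|v_n\|+\mu_n,\qquad\|v_{n+1}-v_n\|^2\le6Q_n,\tag{10}$$

$$\tfrac14\|v_n\|^2\le\Psi_n\le\kappa\big(\|v_n\|^2+\tfrac32\mu_n^2\big).\tag{11}$$

*Proof.* Let $\pi$ correspond to $x_n$ and $\lambda_n$. By (6), Lemma 2.1 and (3),

$$
\begin{aligned}
\lambda_n^{-1}\|x_{n+1}-y_n\|&=\|v_{n+1}-\pi(F(y_{n-1}))\|\\
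&\le\|v_{n+1}-\pi(F(x_n))\|+\|F(x_n)-F(y_{n-1})\|\\
&\le\sqrt{2\delta_n}+\mu_n\le2\sqrt{Q_n}.
\end{aligned}
$$

Together with (3), this gives (8). Inequality (7) reads

$$(1+\lambda_n\sigma)\big(\Psi_{n+1}+\alpha\lambda_n\|v_{n+1}\|^2-\mu_{n+1}^2\big)\le\Psi_n-Q_n,$$

and (9) follows from (8).

For $n\ge1$, the vector $r_n=F(x_n)+\gamma_n$ satisfies $\|r_n-v_n\|=\|F(x_n)-F(y_{n-1})\|\le\mu_n$. This gives the first part of (10) and, with (5), both parts of (11). Finally, (6) yields

$$\|v_{n+1}-v_n\|\le\|v_{n+1}-r_n\|+\mu_n\le2\sqrt{\delta_n}+\mu_n\le\sqrt{6Q_n}.\qquad\square$$

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $\{x_n\}$ be generated by Algorithm 1.*

(i) *Suppose that $D<\infty$ and $0<\lambda\le\lambda_j\le\bar\lambda<1/(2L)$ for $0\le j<n$, where $n\ge1$. With $\eta=1-4\bar\lambda^2L^2$,*

$$\operatorname{res}(x_n)\le\sqrt{2\Psi_n}\le\frac{12\,\kappa D}{\lambda\sqrt{\eta\,n}}.$$

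*If these step bounds hold for all $j$, every cluster point solves (EP). In particular, $\{x_n\}$ converges when the solution is unique.*

(ii) *Suppose that $\sigma>0$, $y_{-1}=x_0$, and $\lambda_n\equiv\lambda$ with $4(1+\lambda\sigma)\lambda^2L^2\le1$. Then*

$$\operatorname{res}(x_n)^2\le\kappa\,(1+\lambda\sigma)^{-n}\operatorname{res}(x_0)^2.$$

(iii) *Suppose that $\alpha>0$ and $\lambda_n\equiv\lambda<1/(2L)$. With $\eta=1-4\lambda^2L^2$,*

$$\big(1+\kappa^{-1}\min\{\alpha\lambda,\tfrac23\eta\}\big)\Psi_{n+1}\le\Psi_n.$$

*In (ii) and (iii) the box may be unbounded, and $\{x_n\}$ converges R-linearly to the unique solution.*

*Proof.* (i) Take $\alpha=\sigma=0$. By (9), $\Psi_{j+1}\le\Psi_j-\eta Q_j$ for $j<n$. Fix $1\le k<l\le n$ and put $N=l-k$. Then $\sum_{j=k}^{l-1}Q_j\le\Psi_k/\eta$. Summation by parts, the Cauchy–Schwarz inequality, (10) and (11) give

$$
\begin{aligned}
\lambda\sum_{j=k}^{l-1}\|v_{j+1}\|^2
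&\le\sum_{j=k}^{l-1}\langle v_{j+1},x_j-x_{j+1}\rangle\\
&=\langle v_{k+1},x_k-x_l\rangle+\sum_{j=k+1}^{l-1}\langle v_{j+1}-v_j,x_j-x_l\rangle\\
&\le D\sqrt{N(4\Psi_k+6\Psi_k/\eta)}\le D\sqrt{10N\Psi_k/\eta}.
\end{aligned}
$$

By (8), $\mu_{j+1}\le LD\le D/(2\lambda)$ and $\mu_{j+1}\le\sqrt{Q_j}$. Hence

$$\sum_{j=k}^{l-1}\mu_{j+1}^2\le\frac D{2\lambda}\sqrt{N\Psi_k/\eta}.$$

Using (11) and $\sqrt{10}+\frac34<4$, we obtain$$N\Psi_l\le\sum_{j=k}^{l-1}\Psi_{j+1}\le\frac{4\kappa D}{\lambda}\sqrt{N\Psi_k/\eta}.$$

It follows that

$$\Psi_l^2\le\frac{C\,\Psi_k}{l-k},\qquad C=\frac{16\kappa^2D^2}{\eta\lambda^2}.\tag{12}$$

We show by induction that $\Psi_l\le9C/(2l)$. For $l=1$, this follows from (11), $\|v_1\|\le D/\lambda$ and $\mu_1\le D/(2\lambda)$. For $l\ge2$, use (12) with $k=\lfloor l/2\rfloor$ and note that $k(l-k)\ge2l^2/9$. The case $l=n$ is the asserted bound. The statement on cluster points follows because $F$ is continuous and $B$ has closed graph.

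(ii) By (9), $(1+\lambda\sigma)\Psi_{n+1}\le\Psi_n$. Since $\mu_0=0$, inequality (5) gives $2\Psi_0\le\kappa\operatorname{res}(x_0)^2$.

(iii) Take $\sigma=0$. Then (8) and (9) give

$$\Psi_n-\Psi_{n+1}\ge\alpha\lambda\|v_{n+1}\|^2+\eta\mu_{n+1}^2,$$

and the claim follows from (11).

In the last two cases, $\|x_{n+1}-x_n\|\le2\lambda\sqrt{\Psi_{n+1}}$ decays geometrically. The limit solves (EP), and it is the only solution by (4). □

Since $L$ is a constant of the hidden map $M$, it matters that it need not be known. Put $s_n=\|x_{n+1}-x_n\|+\|x_{n+1}-y_n\|$ and

$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\lambda_0}{1+\sqrt n\,s_n}\Big\}.\tag{13}$$

**Theorem 3.2.** *Let Assumption 2.1 hold with $D<\infty$. For every $\lambda_0>0$, Algorithm 1 with rule (13) satisfies $\inf_n\lambda_n>0$ and $\operatorname{res}(x_n)=O(n^{-1/2})$. The implied constant depends on the problem and the initialization.*

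*Proof.* The steps are nonincreasing. Suppose that $\lambda_n\to0$, and choose $n_0$ with $\lambda_{n_0}\le1/(4L)$. For $n>n_0$, apply Theorem 3.1(i) to the run started at index $n_0$, with $\lambda=\lambda_n$ and $\eta=3/4$:

$$\lambda_n\sqrt{\Psi_n}\le\frac{10\kappa D}{\sqrt{n-n_0}}.$$

By (8), (9) and (11),

$$s_n\le2\lambda_n\big(\sqrt{\Psi_{n+1}}+\sqrt{Q_n}\big)\le5\lambda_n\sqrt{\Psi_n}.$$

Thus $\sqrt n\,s_n$ is bounded, and (13) keeps the steps away from zero. This is a contradiction.

Hence $\lambda_n\ge\lambda_\infty>0$. Now (13) itself gives $\sqrt n\,s_n\le\lambda_0/\lambda_\infty$. By (8) and (10), $\operatorname{res}(x_{n+1})\le(\lambda_\infty^{-1}+L)s_n$, which completes the proof. □

The contraction factor in Theorem 3.1(ii) is independent of $\kappa$. We combine this with the familiar device of making residuals small by regularization [22].

**Algorithm 2**

INITIALIZATION: Choose $\bar x\in\mathbb K$ and set $z_0=T_{1/L}(\bar x,F(\bar x))$. Write $\sigma_s=2^{-s}L$.

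ITERATIVE STEPS: For $s\ge1$, perform the following.

STEP 1: Form the cost $c+\frac{\sigma_s}2\|\cdot-\bar x\|^2$.

STEP 2: Run $N_s=\lceil2^{s+3}\ln(5\kappa)\rceil$ iterations of Algorithm 1 with this cost, with $\lambda_n\equiv1/(3L)$ and $x_0=y_{-1}=z_{s-1}$. Call the last iterate $z_s$.

**Theorem 3.3.** *Let Assumption 2.1 hold, and let $p^*$ solve (EP). Put $R=\|\bar x-p^*\|$ and $\Delta=\min\{4D,10\sqrt\kappa R\}$. Then*

$$\operatorname{res}(z_s)\le2^{-s}L\Delta.$$

*For $0<\varepsilon\le L\Delta$, a point with residual at most $\varepsilon$ is reached within*

$$34\,\frac{L\Delta}{\varepsilon}\,\ln(5\kappa)$$

*evaluations of $F$.*

*Proof.* Let $\operatorname{res}_s$ be the residual for the cost regularized with $\sigma_s$. We first show that

$$\operatorname{res}_s(z)\le3\sigma_sR\quad\Longrightarrow\quad\|z-\bar x\|\le7\sqrt\kappa R.\tag{14}$$

The hypothesis gives $\gamma\in B(z)$ and $w$ with $F(z)+\gamma=\sigma_s(w-z)$ and $\|w-\bar x\|\le3R$. By (4),

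$$\sum_ik_i(w_i-z_i)^2\le\sum_ik_i(w_i-z_i)(w_i-p_i^*).$$

The weighted Cauchy–Schwarz inequality yields $\|w-z\|\le\sqrt\kappa\|w-p^*\|\le4\sqrt\kappa R$, and (14) follows.

Next we prove by induction that $\operatorname{res}_s(z_s)\le3\sigma_sR$. Since $p^*=T_{1/L}(p^*,F(p^*))$, Lemma 2.1 and (3) give $\|z_0-p^*\|\le2R$. Therefore

$$\operatorname{res}_0(z_0)\le\|F(z_0)-F(\bar x)\|\le3LR.$$

If the claim holds for $s-1$, then (14) gives

$$\operatorname{res}_s(z_{s-1})\le6\sigma_sR+7\sqrt\kappa\,\sigma_sR\le13\sqrt\kappa\,\sigma_sR.$$

With $\lambda=1/(3L)$, the step condition of Theorem 3.1(ii) holds, and $\ln(1+\lambda\sigma_s)\ge2^{-s-2}$. Hence $(1+\lambda\sigma_s)^{N_s/2}\ge5\kappa$ and $\operatorname{res}_s(z_s)\le\frac{13}5\sigma_sR$. This completes the induction.

It follows that $\operatorname{res}(z_s)\le\sigma_s(3R+\|z_s-\bar x\|)\le\sigma_s\Delta$. The number of evaluations through stage $s$ is at most

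$$1+\sum_{j=1}^s(N_j+1)\le17\cdot2^s\ln(5\kappa).$$

The least $s\ge0$ with $2^{-s}L\Delta\le\varepsilon$ satisfies $2^s\le2L\Delta/\varepsilon$. □

**Note:** In high dimension, deterministic methods need $\Omega(LR/\varepsilon)$ evaluations already for monotone affine $F$ with $\mathbb K=\mathbb R^m$ and $c=0$ [23, 24]. For every fixed $\kappa$, implicitly monotone problems therefore have the same dimension-free complexity $\Theta(LR/\varepsilon)$ as monotone ones.

We finish this section with an inertial term as in [1]. Given $x_{-1},x_0,y_{-1}\in\mathbb K$, let

$$w_n=x_n+\vartheta(x_n-x_{n-1}),\quad y_n=T_\lambda(w_n,F(y_{n-1})),\quad x_{n+1}=T_\lambda(w_n,F(y_n)).\tag{15}$$

**Theorem 3.4.** *Let Assumption 2.1 hold with $D<\infty$. Let $\lambda>0$, $0\le\vartheta<1/2$ and $\beta=\vartheta/(1-\vartheta)$. If*

$$\chi:=\frac{2\lambda L(1+\sqrt6\beta)}{1-2\vartheta}+\sqrt6\,\kappa\beta<1,$$

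*then the sequence (15) satisfies $\operatorname{res}(x_n)\to0$.*

*Proof.* Take $\alpha=\sigma=0$. Put

$$h=\frac\lambda{1-\vartheta},\qquad v_n=\frac{x_{n-1}-x_n}h,\qquad u_n=\frac{x_n-y_n}h,\qquad q_n=F(y_n)-\beta(v_{n+1}-v_n).$$

The optimality conditions in Lemma 2.1 show that

$$x_{n+1}=T_h(x_n,q_n),\qquad y_n=T_h\big(x_n,F(y_{n-1})-\beta(u_n-v_n)\big).$$

For $n\ge1$, redefine $\gamma_n=v_n-q_{n-1}$ and $\mu_n=\|M(x_n,q_{n-1})\|$. Define $\delta_n,\Psi_n,Q_n$ accordingly, applying Lemma 3.1 to $(x_n,\gamma_n,q_n,h)$. The proof of (10) is unchanged, and (7) gives

$$\Psi_{n+1}\le\Psi_n-Q_n+\mu_{n+1}^2.\tag{16}$$

For $n\ge2$, let $e_n=\|v_{n+1}-u_n\|$. Arguing as for (8), we find

$$e_n\le2\sqrt{Q_n}+\beta\|v_n-v_{n-1}\|+\beta\big(e_n+\|v_{n+1}-v_n\|\big).$$

By (3) and (m2), $\mu_{n+1}\le hLe_n+\kappa\beta\|v_{n+1}-v_n\|$. Combining these estimates with (10) and $h/(1-\beta)=\lambda/(1-2\vartheta)$ gives

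$$\mu_{n+1}\le a\sqrt{Q_n}+b\sqrt{Q_{n-1}},$$

with constants $a,b\ge0$ satisfying $a+b=\chi$. Thus $\mu_{n+1}^2\le\chi(aQ_n+bQ_{n-1})$. Summing (16), we obtain

$$(1-\chi^2)\sum_{n\ge2}Q_n\le\Psi_2+\chi bQ_1.$$

Hence $\mu_n\to0$ and $v_{n+1}-v_n\to0$. For each $N$ we have $\|\sum_{j=1}^Nv_{n+j}\|\le D/h$, so $\limsup_n\|v_n\|\le D/(hN)$. Therefore $v_n\to0$, and (10) finishes the proof. □

## 4. Application to variational inequalities and games

We first characterize implicit monotonicity without reference to $M$. The weights in the characterization may depend on the coordinate and on both points.

**Theorem 4.1.** *An operator $F$ on a box $\mathbb K$ is implicitly monotone, with constants $L,\kappa$ and modulus $\alpha$, if and only if there are nonempty families $\mathcal U_1,\dots,\mathcal U_m$ of real functions on $\mathbb K$ such that:*

(r1) *every selection $(u_1,\dots,u_m)$, with $u_i\in\mathcal U_i$, is $\alpha$-monotone and $L$-Lipschitz;*

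(r2) *for every $i$ and $x,y\in\mathbb K$, there are $u\in\mathcal U_i$ and $k\in[1,\kappa]$ with*

$$u(x)-u(y)=k\,(F_i(x)-F_i(y)).$$

*Proof.* Given $M$, take $\mathcal U_i=\{M_i(\cdot,t):t\in\mathbb R\}$. Then (r1) is (m3), and (r2) follows from (1) with $t=F_i(y)$.

For the converse, we use an asymmetric version of McShane's extension formula [25]. Put

$$\ell_i(x,y)=\sup_{u\in\mathcal U_i}(u(x)-u(y)),\qquad\omega(\tau)=\max\{\tau,\kappa\tau\},$$

$$M_i(x,t)=\inf_{y\in\mathbb K}\{\ell_i(x,y)+\omega(F_i(y)-t)\}.$$

By (r1), $\ell_i$ is finite. It vanishes on the diagonal and satisfies the triangle inequality.

At $t=F_i(x)$, every term in the infimum is nonnegative by (r2), and the term $y=x$ is zero. This proves (m1). Each term satisfies the inequalities (m2) in $t$. Hence the infimum is finite everywhere and satisfies (m2).

The triangle inequality gives

$$-\ell_i(y,x)\le M_i(x,t_i)-M_i(y,t_i)\le\ell_i(x,y).$$

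Thus $M(x,t)-M(y,t)$ lies in a box whose vertices are limits of increments of selections. By (r1), these vertices belong to the closed convex set

$$\{z:\ \|z\|\le L\|x-y\|,\ \langle z,x-y\rangle\ge\alpha\|x-y\|^2\}.$$

The whole box lies in this set, which proves (m3). □

**Corollary 4.1.** (a) *Let $A$ be monotone and $L$-Lipschitz, and let each $\varphi_i:\mathbb R\to\mathbb R$ have difference quotients in $[1/\kappa,1]$. Then $F=(\varphi_i\circ A_i)_i$ is implicitly monotone with constants $L,\kappa$.*

(b) *Let $F$ be differentiable near $\mathbb K$, with $\nabla F(x)=W(x)J(x)$ on $\mathbb K$, where $W(x)$ is diagonal with entries in $[w_-,w_+]\subset(0,\infty)$. Let $\Lambda>0$ and $a\ge0$. Suppose that, for all $\xi^1,\dots,\xi^m\in\mathbb K$, the matrix $\tilde J$ whose $i$-th row is the $i$-th row of $J(\xi^i)$ satisfies*

$$\|\tilde J\|\le\Lambda,\qquad\langle\tilde Jv,v\rangle\ge a\|v\|^2\quad\forall v.$$

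*Then $F$ is implicitly monotone with $L=w_+\Lambda$, $\kappa=w_+/w_-$ and $\alpha=w_+a$.*

*Proof.* In (a), take $\mathcal U_i=\{A_i\}$. In (b), let $\mathcal U_i$ consist of the linear functions $w_+\langle J_i(\xi),\cdot\rangle$ for $\xi\in\mathbb K$, where $J_i$ denotes the $i$-th row. The mean value theorem for $F_i$ gives (r2). □

Part (b) is a version of Rosen's Jacobian condition in which the weights may vary arbitrarily with the state. In return, rows taken at different points must be compatible.

In a network game, player $i$ has marginal loss $F_i(x)=\varphi_i(x_i,(Gx)_i)$, where the matrix $G$ need not be symmetric.

**Corollary 4.2.** *Let $\mathbb K$ be a bounded box, $\varphi_i\in C^1(\mathbb R^2)$ and $b>0$. At the points $(x_i,(Gx)_i)$ with $x\in\mathbb K$, assume $\partial_1\varphi_i>0$ and put $\nu_i=\partial_2\varphi_i/\partial_1\varphi_i$. Then $F$ is implicitly monotone in each of the following cases:*

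(a) $|\nu_i|\le b$ *for all $i$, and* $b\|G\|\le1$;

(b) $0\le\nu_i\le b$ *for all $i$, and $\langle(I+bG)v,v\rangle\ge a\|v\|^2$ for all $v$, where $a>0$.*

*In case (b) the modulus is positive.*

*Proof.* The $i$-th row of $\nabla F$ is $\partial_1\varphi_i\,(e_i+\nu_iG_i)$, where $e_i$ is the $i$-th unit row and $G_i$ is the $i$-th row of $G$. Case (a) follows directly from Corollary 4.1(b).

For (b), put $N=\max\{1,\ a/2+b^2\|G\|^2/(2a)\}$. The row $e_i+\nu_iG_i$ is a multiple, with factor in $[1/N,1]$, of a convex combination of $e_i+bG_i$ and $Ne_i$. It therefore suffices to test matrices $\tilde J$ built from these two kinds of rows.

Write $v=v'+v''$, with $v'$ supported on the rows of the first kind and $v''$ on the others. Then

$$\langle\tilde Jv,v\rangle\ge a\|v'\|^2-b\|G\|\|v'\|\|v''\|+N\|v''\|^2\ge\tfrac a2\|v\|^2.\qquad\square$$

Norm and lowest-eigenvalue conditions on $G$ are familiar from [26, 27]. Here own and cross derivatives are compared only at the same point, and $F$ need not be monotone.

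We now return to the Nash–Cournot model, with nonlinear prices. Let $\mathbb K\subset[0,\infty)^m$ be a bounded box and $S=\sum_jx_j$. Firm $i$ maximizes $x_iP_i(S)-c_i(x_i)$, with $c_i$ convex and possibly nonsmooth. Put

$$F_i(x)=-P_i(S)-x_iP_i'(S).$$

**Corollary 4.3.** *Let each $P_i$ be $C^2$ near the range of $S$. Suppose there is $\zeta\ge0$ such that, on this range,*

$$S+\zeta>0,\qquad P_i'<0,\qquad2P_i'+(S+\zeta)P_i''\le0.\tag{17}$$

*Then the solutions of (EP) are the Nash equilibria, and $F$ is implicitly monotone. Its modulus is positive if $\zeta>0$.*

*Proof.* Put $Z=S+\zeta$. The number $2P_i'+x_iP_i''$ is a convex combination of $2P_i'$ and $2P_i'+ZP_i''$. Hence each profit is concave in the firm's own output, which proves the first assertion.

Let $w_-$ be the minimum of $-Z^2P_i'$ and $w_+$ the maximum of $-Z^2(3P_i'+ZP_i'')$, over all $i$ and feasible $S$. Put $\kappa=w_+/w_-$ and

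$$\mathcal U_i=\Big\{w_+\Big(-\frac1Z+\tau\frac{x_i}{Z^2}\Big):\ \frac1\kappa\le\tau\le1\Big\}.$$

With $s_i=x_i/Z$, the Jacobian of a selection has entries

$$w_+Z^{-2}\big(\tau_i\mathbf 1_{\{i=j\}}+1-2\tau_is_i\big).$$

Its norm is at most $(m+1)w_+/\min Z^2$. With $\bar v=\sum_iv_i$, its quadratic form is

$$\frac{w_+}{Z^2}\Big[\Big(1-\sum_i\tau_is_i^2\Big)\bar v^2+\sum_i\tau_i(v_i-s_i\bar v)^2\Big].$$

This is nonnegative because $\sum_is_i\le1$. If $\zeta>0$, then $\sum_is_i<1$, and the form is positive definite, uniformly by compactness. This proves (r1).

For (r2), use the variables $p=-1/Z$ and $q=x_i/Z^2$. They lie in the convex set where $p$ ranges over its feasible interval and $0\le q\le-p$. On this set define, with $Z=-1/p$,

$$\Phi_i(p,q)=-P_i(Z-\zeta)-qZ^2P_i'(Z-\zeta),$$

so that $F_i(x)=\Phi_i(p,q)$. Differentiation gives

$$\partial_q\Phi_i=-Z^2P_i',\qquad\partial_p\Phi_i=-Z^2P_i'-qZ^3(2P_i'+ZP_i'').$$

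Since $0\le qZ\le1$, we have $w_-\le\partial_q\Phi_i\le\partial_p\Phi_i\le w_+$. The mean value theorem in the $(p,q)$-plane now gives (r2), with $\tau=\partial_q\Phi_i/\partial_p\Phi_i$ and $k=w_+/\partial_p\Phi_i$. □

**Note:** With $\zeta=0$, condition (17) covers prices with $P_i'<0$ and concave revenue $SP_i(S)$, provided $0\notin\mathbb K$. If $P_i'<0$ and $(SP_i)''<0$ on the range of $S$, then (17) holds for some $\zeta>0$, even when $0\in\mathbb K$. In that case Theorem 3.1(iii) gives linear convergence for $\lambda<1/(2L)$, for any number of firms.

## 5. Illustrative examples

**Example 5.1.** Let $\mathbb K=[-1,1]^2$, $c=0$ and $\kappa>1$. Define

$$F(x)=(\varphi(x_2),-x_1),\qquad\varphi(t)=\max\{t,t/\kappa\}.$$

By Corollary 4.1(a), $F$ is implicitly monotone with $L=1$. Its components have the same signs as those of $(x_2,-x_1)$, so the only solution is $0$. Algorithm 1 therefore converges for every constant $\lambda<1/2$, whatever the value of $\kappa$.

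No inner product gives the Minty inequality. Indeed, suppose $\langle F(x),Hx\rangle\ge0$ on $\mathbb K$ for a symmetric positive definite matrix $H$. Testing at $(1,0)$ and $(0,1)$ gives $H_{12}=0$. Then

$$x_1\big(H_{11}\varphi(x_2)-H_{22}x_2\big)\ge0$$

for both signs of $x_1$. This would force $\varphi$ to be linear on $[-1,1]$, which it is not.

Moreover, at $x=(-1/\kappa,-1)$,

$$\langle F(x),x\rangle=-\frac{\kappa-1}2\,\|F(x)\|^2.$$

So the weak Minty condition requires $\rho\ge(\kappa-1)/2$. For $\kappa\ge3$ this is outside the ranges in [8, 9, 10], all of which have $\rho<1/L$.

**Example 5.2.** Consider the affine duopoly with $P_1=3-S$, $P_2=16(3-S)$, $c=0$ and $\mathbb K=[0,2]^2$. Its equilibrium is $p^*=(1,1)$. For $x=p^*+t(4,-1)$ with small $t\ne0$,

$$\langle F(x),x-p^*\rangle=-4t^2<0.$$

Thus $f$ is not pseudomonotone. Corollary 4.3 applies to this model and to all sufficiently small $C^2$ perturbations of its prices.

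## 6. Conclusion

On boxes with separable convex costs, the classical step range of Popov's method, its last-iterate rate and the optimal evaluation complexity extend from monotone to implicitly monotone operators, under the boundedness or solvability assumptions of Section 3. The class contains problems that are arbitrarily far from the Minty condition.

We do not treat general convex sets, bifunctions outside the form (EP), or the half-space step and particular step rule of [1]. When the solution is not unique, we prove convergence of the residual but not of the whole sequence. We also do not claim that the dependence on $\kappa$ is optimal.
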